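\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{A short proof of the penalty function formula for quasiconvex compositions under a compact base assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In their study of systemic risk measures, Ararat and Ayg\"un use a two-function minimax inequality to calculate the penalty function of $f\circ g$, where $f$ is decreasing, lower semicontinuous, and quasiconvex, and $g$ is regularly increasing, lower demicontinuous, and naturally quasiconcave. We derive their formula directly from the connectedness of a segment and the separation of a polytope from a closed cone. The argument also shows that the infimum in the formula is attained and that $f$ need not be lower semicontinuous. Like the original proof, it requires the polar of the ordering cone to have a weak$^\ast$ compact generator that does not contain the origin. The printed theorem does not exclude the origin, and we show that it is false in that form. In fact, for every ordering cone with a strictly positive element whose polar has no such generator, the formula fails for some composition.

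\smallskip
\noindent{\bf Key words:} quasiconvex function, penalty function, composition of functions, natural quasiconcavity, separation theorem

\noindent{\bf MSC Codes:} 46N10, 46A20, 52A01, 91G45
\end{abstract}

\section{Introduction}

Following \cite{chen}, the risk of a financial network is often measured in two stages: an aggregation function $g$ turns the shocks to the institutions into one random outcome, and a risk measure $f$ evaluates that outcome. When $f$ is merely quasiconvex, the relevant dual object is its \emph{penalty function} $\alpha_f$, which records the support functions of the sublevel sets of $f$; see \cite{kupper,penot}. One then wishes to know how penalty functions behave under composition.

The main theorem of Ararat and Ayg\"un \cite[Thm.~4.6]{AA} answers this question by the formula
\begin{equation}\label{formula}
\alpha_{f\circ g}(x^\ast,m)=\inf_{y^\ast\in D^\circ\setminus\{0\}}\alpha_{y^\ast\circ g}\big(x^\ast,\alpha_f(y^\ast,m)\big),
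\end{equation}
where $D^\circ$ is the polar of the cone that orders the values of $g$. Here, $f$ is decreasing, lower semicontinuous, and quasiconvex; $g$ is regularly increasing, lower demicontinuous, and naturally quasiconcave; both ordering cones have strictly positive elements; and $D^\circ$ is generated by a compact convex set. Their proof, the only one known to us, introduces two extended real-valued kernels, studies them in five propositions, and applies Liu's minimax inequality for two functions \cite{liu}.

This paper gives a proof that uses no minimax theorem and no result of \cite{AA}. A short lemma shows that the set of points lying below the image of a convex set under $g$ is convex. We apply it to the open halfspace on which $x^\ast$ exceeds the left side of \eqref{formula}, and separate the resulting set from the sublevel set of $f$. The separating functional attains the infimum in \eqref{formula}. The lower semicontinuity of $f$ is never used.

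One hypothesis has to be corrected. The proof in \cite{AA} needs the compact generator of $D^\circ$ to omit the origin, but the statement does not say so, and we assume it explicitly. The theorem as printed cannot be proved: it fails for a multiplication operator on $L^p$ (Example~\ref{ex:Lp}). Moreover, no weaker condition on the cone would do, because every cone removed by the correction admits a counterexample (Proposition~\ref{prop:sharp}). Our theorem therefore covers exactly the ordered target spaces on which the printed theorem is true. On the other spaces, our argument still gives \eqref{formula} at each level $m$ for which the sublevel set of $f$ has an interior point (Proposition~\ref{prop:int}).

The ingredients of the proof have a long history. Natural quasiconvexity is studied by Tanaka \cite{tanaka}, and a theorem of the alternative for maps with quasiconvex scalarizations is due to Jeyakumar, Oettli, and Natividad \cite{jon}. Our lemma is a version of the known fact that such maps are convexlike under a continuity condition; see Kuroiwa \cite{kuroiwa} and Flores-Baz\'an, Hadjisavvas, and Vera \cite{fhv}. We prove it in full and claim no novelty for it. Separation in the image space and the passage from finite to infinite systems by compactness are classical \cite{fan,fgh}. Formula \eqref{formula} is a surrogate duality statement, and the plan of our proof follows the approach to such statements in \cite{gp,luenberger}; see \cite{sk} for constraint qualifications in that theory. Two small steps are borrowed from \cite{AA} and reproved here: the closedness of certain preimages, and a perturbation along a strictly positive direction (the proofs of Propositions~4.1 and~4.8 there). Our contribution is to reduce \eqref{formula} to these elementary tools and to identify the cones for which it holds.

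Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:nat} contains the convexity lemma. The main theorem is proved in Section~\ref{sec:comp}. Section~\ref{sec:cone}, on which that proof does not depend, examines the compactness assumption. We close with Section~\ref{sec:conc}; the construction of the general counterexample is deferred to Appendix~\ref{app}.

\section{Quasiconvex functions}\label{sec:prelim}

\subsection{Preliminaries}

The spaces $\X,\Y$ are real, Hausdorff, and locally convex, and their topological duals $\X^\ast,\Y^\ast$ carry the weak$^\ast$ topologies. We write $[y_1,y_2]$ for the segment joining two points, put $\overline{\R}=[-\infty,+\infty]$, and agree that $\sup\emptyset=-\infty$. The indicator function $I_S$ of a set $S$ is $0$ on $S$ and $+\infty$ elsewhere.

Apart from elementary topology, the main proof relies only on the \emph{strong separation theorem} \cite[Thm.~5.79]{AB}: if $A,M\subseteq\Y$ are disjoint nonempty convex sets with $A$ compact and $M$ closed, then some $y^\ast\in\Y^\ast$ satisfies
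\[
\sup_{y\in M}\ip{y^\ast,y}<\min_{y\in A}\ip{y^\ast,y}.
\]
In particular, a closed convex set is the intersection of the closed halfspaces containing it.

\begin{definition}
For $h\colon\X\to\overline{\R}$ and $m\in\overline{\R}$, let $S_h^m=\{x\in\X\mid h(x)\le m\}$. We call $h$ \emph{quasiconvex} if $S_h^m$ is convex for all $m\in\R$. Its \emph{penalty function} is
\[
\alpha_h(x^\ast,m)=\sup_{x\in S_h^m}\ip{x^\ast,x},\qquad x^\ast\in\X^\ast,\ m\in\overline{\R}.
\]
\end{definition}

Infinite levels are allowed since they can occur on the right side of \eqref{formula}. The same notation is used for functions on $\Y$.

\subsection{The order structure}

We fix closed convex cones $C\subseteq\X$ and $D\subsetneq\Y$. The polar cone of $D$ and the set of its strictly positive elements are
\[
D^\circ=\{y^\ast\in\Y^\ast\mid \forall d\in D\colon\ip{y^\ast,d}\le0\},\qquad
D^\#=\{d\in D\mid\forall y^\ast\in D^\circ\setminus\{0\}\colon\ip{y^\ast,d}<0\},
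\]
and $C^\circ,C^\#$ are defined likewise. By separation, $D^\circ\neq\{0\}$. (For $D=\Y$, the infimum in \eqref{formula} would be over the empty set, and the formula would fail for the constant $f=m+1$.) If $\pi\in D^\#$, then each nonzero element of $D^\circ$ has a positive multiple in
\[
D^\circ_\pi=\{y^\ast\in D^\circ\mid\ip{y^\ast,\pi}=-1\}.
\]
A function $f\colon\Y\to\overline{\R}$ is \emph{decreasing} if $f(y+d)\le f(y)$ for all $y\in\Y$ and $d\in D$. In this case, $S_f^m+D\subseteq S_f^m$ for every $m$.

\section{Naturally quasiconcave vector-valued functions}\label{sec:nat}

We recall the three conditions that \cite{AA} imposes on the inner function.

\begin{definition}
A function $g\colon\X\to\Y$ is said to be\\
(i) \emph{$D$-naturally quasiconcave} if $g([x_1,x_2])\subseteq[g(x_1),g(x_2)]+D$ for all $x_1,x_2\in\X$;\\
(ii) \emph{$D$-lower demicontinuous} if $\{x\in\X\mid g(x)+D\subseteq N\}$ is closed for every closed halfspace $N\subseteq\Y$;\\
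(iii) \emph{$D$-regularly increasing} if, for every $x\in\X$, the difference $g(x+c)-g(x)$ lies in $D$ whenever $c\in C$, and in $D^\#$ whenever $c\in C^\#$.
\end{definition}

Condition (ii) is \cite[Def.~3.4]{AA} after taking complements. Condition (iii) is used together with the following assumption, which is also made there.

\begin{assumption}\label{asmp}
$C^\#\neq\emptyset$ and $D^\#\neq\emptyset$.
\end{assumption}

The next lemma is the only auxiliary result needed for the main theorem; compare \cite{fhv,kuroiwa}.

\begin{lemma}\label{lem:convex}
Suppose that $g$ is $D$-naturally quasiconcave and $D$-lower demicontinuous. Then, $g(H)-D$ is convex for every convex set $H\subseteq\X$.
\end{lemma}

\begin{proof}
Let $x_1,x_2\in H$ and $z\in[g(x_1),g(x_2)]$. As $D$ is a convex cone, it suffices to find $x\in[x_1,x_2]$ with $z\in g(x)-D$. For $i=1,2$, the set $M_i=[g(x_i),z]+D$ is convex, and it is closed as the sum of a compact set and a closed set. Since $M_i+D\subseteq M_i$, we have
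\[
g^{-1}(M_i)=\bigcap_{N}\{x\in\X\mid g(x)+D\subseteq N\},
\]
where $N$ runs through the closed halfspaces containing $M_i$. Thus, $g^{-1}(M_i)$ is closed, and it contains $x_i$. By natural quasiconcavity, these two closed sets cover the connected set $[x_1,x_2]$, so they share a point $x\in[x_1,x_2]$. The convex set $g(x)-D$ then meets both $[g(x_1),z]$ and $[z,g(x_2)]$. Hence, it contains $z$.
\end{proof}

\section{Quasiconvex compositions}\label{sec:comp}

\subsection{The main theorem}

As in \cite[Def.~4.3]{AA}, a \emph{cone generator} for $D^\circ$ is a subset of $D^\circ$ that contains a positive multiple of each nonzero element of $D^\circ$.

\begin{assumption}\label{asmp:cone}
$D^\circ$ has a compact cone generator $B$ with $0\notin B$.
\end{assumption}

\begin{theorem}\label{mainthm}
Let Assumptions~\ref{asmp} and~\ref{asmp:cone} hold, and let $\pi\in D^\#$. Let $f\colon\Y\to\overline{\R}$ be decreasing and quasiconvex, and let $g\colon\X\to\Y$ be $D$-regularly increasing, $D$-lower demicontinuous, and $D$-naturally quasiconcave. Then, for all $x^\ast\in\X^\ast$ and $m\in\R$,
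\begin{equation}\label{eq:main}
\alpha_{f\circ g}(x^\ast,m)
=\min_{y^\ast\in D^\circ\setminus\{0\}}\alpha_{y^\ast\circ g}\big(x^\ast,\alpha_f(y^\ast,m)\big)
=\min_{y^\ast\in D^\circ_\pi}\alpha_{y^\ast\circ g}\big(x^\ast,\alpha_f(y^\ast,m)\big).
\end{equation}
\end{theorem}

\begin{proof}
Put $S=S_f^m$, $a=\alpha_{f\circ g}(x^\ast,m)\in\overline{\R}$, and
\[
H=\{x\in\X\mid\ip{x^\ast,x}>a\},\qquad A_{y^\ast}=\{x\in\X\mid\ip{y^\ast,g(x)}\le\alpha_f(y^\ast,m)\}.
\]
The quantity minimized in \eqref{eq:main} is the supremum of $x^\ast$ over $A_{y^\ast}$. It is at least $a$ because $g^{-1}(S)\subseteq A_{y^\ast}$, and it does not change when $y^\ast$ is multiplied by a positive number. Both equalities therefore follow once we find $y^\ast\in B$ with $A_{y^\ast}\cap H=\emptyset$.

By Lemma~\ref{lem:convex}, the set $K=g(H)-D-S$ is convex. It is disjoint from $D$: otherwise, some $x\in H$ would satisfy $g(x)\in S+D\subseteq S$, contrary to the definition of $a$. Given a nonempty finite set $F\subseteq K$, strongly separate the compact set $\conv(F)\subseteq K$ from $D$. Since $D$ is a cone, the separating functional has supremum $0$ on $D$ and is positive on $F$, so we may scale it into $B$. Thus, the closed subsets $\{y^\ast\in B\mid\ip{y^\ast,k}\ge0\}$, $k\in K$, of the nonempty compact set $B$ have the finite intersection property, and some $y^\ast\in B$ is nonnegative on $K$. As $g(H)-S\subseteq K$, this gives
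\begin{equation}\label{eq:sep}
\alpha_f(y^\ast,m)\le\ip{y^\ast,g(x)}\quad\text{for all }x\in H.
\end{equation}
(If $H$ or $S$ is empty, then every $y^\ast\in B$ satisfies \eqref{eq:sep}.)

Finally, let $x\in H$ and $c\in C^\#$. Since $H$ is open, $x+\varepsilon c\in H$ for some $\varepsilon>0$. Since $g(x+\varepsilon c)-g(x)\in D^\#$ and $y^\ast\in D^\circ\setminus\{0\}$, inequality \eqref{eq:sep} yields
\[
\alpha_f(y^\ast,m)\le\ip{y^\ast,g(x+\varepsilon c)}<\ip{y^\ast,g(x)}.
\]
Hence, $x\notin A_{y^\ast}$.
\end{proof}

\begin{remark}\label{rem:compare}
In \cite[Thm.~4.6]{AA}, identity \eqref{eq:main} is stated with infima, for lower semicontinuous $f$, and for $x^\ast\in C^\circ\setminus\{0\}$. The generator there is compact and convex, and is not required to omit $0$. However, the proof there needs this requirement. It uses \cite[Prop.~4.10]{AA}, according to which, for each $y^\ast$ in the generator, the supremum of $x^\ast$ over $A_{y^\ast}$ is unchanged when the inequality defining $A_{y^\ast}$ is made strict. For $y^\ast=0$, $x^\ast\ne0$, and $S_f^m\neq\emptyset$, the two suprema are $+\infty$ and $-\infty$. Section~\ref{sec:cone} shows that no other argument can remove the requirement.
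\end{remark}

\subsection{Sublevel sets with interior points}

Compactness served only to obtain \eqref{eq:sep}. A condition on $f$ can do the same job.

\begin{proposition}\label{prop:int}
Keep the hypotheses of Theorem~\ref{mainthm} except for Assumption~\ref{asmp:cone}. Then, \eqref{eq:main} holds for all $x^\ast\in\X^\ast$ and all $m\in\R$ such that $S_f^m$ has nonempty interior.
\end{proposition}

\begin{proof}
In the notation of the preceding proof, we need $y^\ast\in D^\circ\setminus\{0\}$ satisfying \eqref{eq:sep}, and we may assume that $H\neq\emptyset$. The nonempty convex sets $S$ and $g(H)-D$ are disjoint, and $S$ has an interior point. Any two such sets can be separated by a nonzero continuous linear functional \cite[Thm.~5.67]{AB}, so there is $y^\ast\ne0$ with $\sup_S y^\ast\le\inf_{g(H)-D}y^\ast$. This implies \eqref{eq:sep}. Since $y^\ast$ is bounded above on $S$, which contains a translate of the cone $D$, we also have $y^\ast\in D^\circ$.
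\end{proof}

For instance, the proposition applies to every $m>\inf f$ when $f$ is upper semicontinuous.

\section{Compact cone generators}\label{sec:cone}

Let $\pi\in D^\#$. Assumption~\ref{asmp:cone} is equivalent to the compactness of the base $D^\circ_\pi$. Indeed, $D^\circ_\pi$ is a cone generator omitting $0$, and it is the image of any other such generator under the continuous map $y^\ast\mapsto-y^\ast/\ip{y^\ast,\pi}$.

\subsection{Finite-dimensional spaces and solid cones}

If $\Y=\R^n$, then the unit vectors in $D^\circ$ form a generator as in Assumption~\ref{asmp:cone}, so the correction is no restriction. The assumption also holds in any $\Y$ when $D$ has an interior point $\pi$, as the positive cone of $L^\infty$ does in the norm topology. In that case, $\pi\in D^\#$ and $\pi+V\subseteq D$ for a symmetric neighborhood $V$ of $0$. The elements of the closed set $D^\circ_\pi$ are then bounded by $1$ on $V$, so this set is compact by the Banach--Alaoglu theorem.

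\subsection{Lebesgue spaces}

All of our counterexamples use a continuous linear map $g$ and the function $f=I_S$, where $S\supseteq D$ is a closed convex cone. Such a map $g$ is $D$-naturally quasiconcave and $D$-lower demicontinuous, and such a function $f$ is decreasing, lower semicontinuous, and convex.

\begin{lemma}\label{lem:gap}
Let $g$ and $f=I_S$ be as above. Suppose that $x^\ast\in\X^\ast$ is nonpositive on $g^{-1}(S)$ and is not of the form $y^\ast\circ g$ with $y^\ast\in S^\circ$. Then, at $m=0$, the left side of \eqref{formula} is $0$ and the right side is $+\infty$.
\end{lemma}

\begin{proof}
The left side is the supremum of $x^\ast$ over the cone $g^{-1}(S)$, which is $0$. Note that $x^\ast\neq0$ since $0\in S^\circ$. If $y^\ast\notin S^\circ$, then $\alpha_f(y^\ast,0)=+\infty$, and the corresponding term on the right is $\sup_\X x^\ast=+\infty$. If $y^\ast\in S^\circ$, then the term is the supremum of $x^\ast$ over $\{x\mid y^\ast\circ g(x)\le0\}$. This is finite only when $x^\ast$ is a positive multiple of $y^\ast\circ g$, which is excluded.
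\end{proof}

\begin{example}\label{ex:Lp}
Let $\X=\Y=L^p(0,1)$ with $1\le p<\infty$, and let $C=D$ be the cone of nonnegative functions. Then, $C^\#=D^\#$ consists of the almost everywhere positive functions. The intersection of $D^\circ$ with the dual unit ball is a compact convex cone generator; it is the one proposed in \cite[Prop.~5.2]{AA}, and it contains $0$. Take
\[
f=I_D,\qquad g(x)(\omega)=\omega\,x(\omega),\qquad x^\ast\equiv-1\in C^\circ\setminus\{0\}.
\]
The map $g$ is $D$-regularly increasing, so all printed hypotheses of \cite[Thm.~4.6]{AA} are met. The functional $x^\ast$ is nonpositive on $g^{-1}(D)=C$. The equation $x^\ast=y^\ast\circ g$ would force $y^\ast(\omega)=-1/\omega$, which is not integrable and hence not in $\Y^\ast$. By Lemma~\ref{lem:gap}, formula \eqref{formula} at $m=0$ reads $0=+\infty$.
\end{example}

\subsection{Necessity of the assumption}

The failure is not particular to Lebesgue spaces, as the next result shows; see Appendix~\ref{app} for its proof.

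\begin{proposition}\label{prop:sharp}
Suppose that $D^\#\neq\emptyset$ and that Assumption~\ref{asmp:cone} fails. Then, there exist a Hausdorff locally convex space $\X$, a closed convex cone $C\subseteq\X$ with $C^\#\neq\emptyset$, a $D$-regularly increasing continuous linear map $g\colon\X\to\Y$, a decreasing lower semicontinuous convex function $f$ on $\Y$, and $x^\ast\in C^\circ\setminus\{0\}$ such that \eqref{formula} fails at $m=0$.
\end{proposition}

\section{Conclusion}\label{sec:conc}

When the polar cone has a compact base, the composition formula of \cite{AA} follows from one convexity lemma and one separation argument, and its infimum is a minimum. For a closed convex cone $D\ne\Y$ with a strictly positive element, a compact base is also necessary for the formula to hold for all admissible $\X,C,f,g$. Applications in spaces such as $L^p(0,1)$ with $p<\infty$ must therefore use further properties of $f$ or $g$; the interior point condition of Proposition~\ref{prop:int} is one that suffices.

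\appendix

\section{Proof of a result in Section~\ref{sec:cone}}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
For $\pi\in D^\#$, let $P_\pi=-D^\circ_\pi$ be the set of all $u\in\Y^\ast$ that are nonnegative on $D$ and satisfy $u(\pi)=1$. It is nonempty and convex, and by hypothesis it is not compact. By separation,
\begin{equation}\label{eq:bipolar}
D=\{y\in\Y\mid\forall u\in P_\pi\colon u(y)\ge0\}.
\end{equation}
In each of two cases, we construct data to which Lemma~\ref{lem:gap} applies.

\medskip
\emph{Case 1: for some $\pi\in D^\#$, the set $P_\pi$ is pointwise bounded on $\Y$.}
By Tychonoff's theorem, the closure of $P_\pi$ in the product space $\R^{\Y}$ is compact, so it contains some $v\notin P_\pi$. This $v$ is linear, nonnegative on $D$, and satisfies $v(\pi)=1$. Hence, $v\notin\Y^\ast$.

Let $\X$ be the vector space $\Y$ with the topology generated by all seminorms, for which every linear functional is continuous. Let $C=S=D$, let $g$ be the identity, and let $x^\ast=-v\in C^\circ\setminus\{0\}$. Then, $g$ is continuous and $C$ is closed. For each $y\in\Y$, pointwise boundedness and \eqref{eq:bipolar} give $\pi\pm\varepsilon y\in D$ for small $\varepsilon>0$. An element of $C^\circ$ that vanishes at $\pi$ is therefore zero, that is, $\pi\in C^\#$. From $D^\circ\subseteq C^\circ$ we get $C^\#\subseteq D^\#$, so $g$ is $D$-regularly increasing. As $x^\ast$ is nonpositive on $g^{-1}(S)=D$ and $x^\ast\notin\Y^\ast$, Lemma~\ref{lem:gap} applies.

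\medskip
\emph{Case 2: no $P_\pi$ is pointwise bounded.}
We imitate the familiar example of a second-order cone with a nonclosed projection. Fix $\pi_0\in D^\#$ and distinct $u_1,u_2\in P_{\pi_0}$. They differ at some $d\in D$, for otherwise $u_1-u_2$ would be a nonzero element of $D^\circ$ vanishing at $\pi_0$. Put $\pi=\pi_0+d\in D^\#$ and $P=P_\pi$. On $P$, the function $u\mapsto u(d)$ has values in $[0,1]$, and it takes different values at the two points $u_i/(1+u_i(d))$. Consequently, $e=d-(\inf_{u\in P}u(d))\pi$ satisfies
\[
0\le u(e)\le1\ \text{ for all }u\in P,\qquad \inf_{u\in P}u(e)=0,\qquad \bar u(e)>0\ \text{ for some }\bar u\in P.
\]
In particular, $e\in D$ by \eqref{eq:bipolar}. Choose $z\in\Y$ with $\sup_{u\in P}u(z)=+\infty$, and define
\[
Q=\{u\in P\mid u(e)u(z)\ge1\},\qquad S=\{y\in\Y\mid\forall u\in Q\colon u(y)\ge0\}.
\]
Then, $S$ is a closed convex cone containing $D$.

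We claim that $\inf_{u\in Q}u(e)=0$. Given $\delta\in(0,\frac12)$, pick $u_0\in P$ with $u_0(e)\le\delta$. For every $v\in P$, the functional $u=(1-2\delta)u_0+\delta\bar u+\delta v\in P$ satisfies $\delta\bar u(e)\le u(e)\le3\delta$. It belongs to $Q$ when $v(z)$ is large enough, which proves the claim.

Now let $\X=\R^2$, $C=\R^2_+$, $g(s,t)=s\pi+te$, and $x^\ast=(-1,0)\in C^\circ\setminus\{0\}$. Since $C^\#=(0,\infty)^2$, $\pi\in D^\#$, and $e\in D$, the map $g$ is $D$-regularly increasing. If $g(s,t)\in S$, then $s+tu(e)\ge0$ for all $u\in Q$, and the claim gives $s\ge0$. Thus, $x^\ast$ is nonpositive on $g^{-1}(S)$.

Suppose that $x^\ast=y^\ast\circ g$ for some $y^\ast\in\Y^\ast$, so that $\ip{y^\ast,\pi}=-1$ and $\ip{y^\ast,e}=0$. For $r>0$, the point $w_r=re+z/r-2\pi$ lies in $S$, because each $u\in Q$ has $u(e)>0$, $u(z)>0$, and
\[
u(w_r)=ru(e)+\frac{u(z)}{r}-2\ge2\sqrt{u(e)u(z)}-2\ge0.
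\]
On the other hand, $\ip{y^\ast,w_r}=\ip{y^\ast,z}/r+2>0$ for large $r$. Hence, $y^\ast\notin S^\circ$, and Lemma~\ref{lem:gap} applies.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AB} C.~D. Aliprantis and K.~C. Border, \emph{Infinite Dimensional Analysis: A Hitchhiker's Guide}, 3rd ed., Springer, 2006.

\bibitem{AA} \c{C}.~Ararat and M.~Ayg\"un, \emph{Dual representations for quasiconvex compositions with applications to systemic risk measures}, arXiv:2108.12910, 2021. Statement numbers refer to the version dated November 2025.

\bibitem{chen} C.~Chen, G.~Iyengar, and C.~C. Moallemi, \emph{An axiomatic approach to systemic risk}, Management Sci., 59 (2013), pp.~1373--1388.

\bibitem{kupper} S.~Drapeau and M.~Kupper, \emph{Risk preferences and their robust representation}, Math. Oper. Res., 38 (2013), pp.~28--62.

\bibitem{fan} K.~Fan, \emph{Minimax theorems}, Proc. Natl. Acad. Sci. USA, 39 (1953), pp.~42--47.

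\bibitem{fgh} K.~Fan, I.~Glicksberg, and A.~J. Hoffman, \emph{Systems of inequalities involving convex functions}, Proc. Amer. Math. Soc., 8 (1957), pp.~617--622.

\bibitem{fhv} F.~Flores-Baz\'an, N.~Hadjisavvas, and C.~Vera, \emph{An optimal alternative theorem and applications to mathematical programming}, J. Global Optim., 37 (2007), pp.~229--243.

\bibitem{gp} H.~J. Greenberg and W.~P. Pierskalla, \emph{Surrogate mathematical programming}, Oper. Res., 18 (1970), pp.~924--939.

\bibitem{jon} V.~Jeyakumar, W.~Oettli, and M.~Natividad, \emph{A solvability theorem for a class of quasiconvex mappings with applications to optimization}, J. Math. Anal. Appl., 179 (1993), pp.~537--546.

\bibitem{kuroiwa} D.~Kuroiwa, \emph{Convexity for set-valued maps}, Appl. Math. Lett., 9 (1996), pp.~97--101.

\bibitem{liu} F.-C. Liu, \emph{A note on the von Neumann--Sion minimax principle}, Bull. Inst. Math. Acad. Sinica, 6 (1978), pp.~517--524.

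\bibitem{luenberger} D.~G. Luenberger, \emph{Quasi-convex programming}, SIAM J. Appl. Math., 16 (1968), pp.~1090--1095.

\bibitem{penot} J.-P. Penot and M.~Volle, \emph{On quasi-convex duality}, Math. Oper. Res., 15 (1990), pp.~597--625.

\bibitem{sk} S.~Suzuki and D.~Kuroiwa, \emph{Necessary and sufficient constraint qualification for surrogate duality}, J. Optim. Theory Appl., 152 (2012), pp.~366--377.

\bibitem{tanaka} T.~Tanaka, \emph{Generalized quasiconvexities, cone saddle points, and minimax theorem for vector-valued functions}, J. Optim. Theory Appl., 81 (1994), pp.~355--377.

\end{thebibliography}

\end{document}
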